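# A Sharp Threshold for Comparing Mutual Informations in a Markov Chain, with Application to Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the smallest mutual information gap at which the graph of a Markov forest on $[0,1]^d$ can be recovered from $n$ observations. The bivariate marginals lie in a sufficiently large second-order Hölder ball and satisfy a boundary condition, but they may vanish. For $3\le d\le\exp(n^{1/201})$, the critical gap is $n^{-34/55}(\log d)^{1/5}$, up to constant factors. The concentration inequality of Liu, Lafferty and Wasserman yields recovery at gap $\sqrt{\log d/n}$ for densities bounded away from zero. We show that, for Markov forests, positivity can be dropped and the gap reduced by a power of $n$ at the same time. A three-variable example shows that no further reduction is then possible.

## 1 Introduction

We ask how far apart mutual informations must be for the graph of a nonparametric forest to be recoverable. Let $(X_1,\dots,X_d)\in[0,1]^d$ have a density that is Markov to a forest $F$, so that

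$$p(x)=\prod_{\{j,k\}\in F}\frac{p(x_j,x_k)}{p(x_j)p(x_k)}\prod_{j}p(x_j).$$

We say that $p$ has *gap at least* $\Delta$ if, for every edge $\{j,k\}$ and every other neighbor $i$ of $j$,

$$I(X_j;X_k)\ge\Delta\qquad\text{and}\qquad I(X_j;X_k)-I(X_i;X_k)\ge\Delta. \tag{1.1}$$

These are the Kullback-Leibler costs of deleting the edge and of replacing it by $\{i,k\}$.

The standard method estimates every mutual information and runs the Chow-Liu algorithm [5, 16]. Liu, Lafferty and Wasserman [15] proved a sub-Gaussian inequality for such estimates over a second-order Hölder class of densities bounded away from zero. With a union bound, it gives recovery when $\Delta\gtrsim\sqrt{\log d/n}$. Later work extended the inequality to other functionals [19], and removed positivity from entropy estimation [12] and from consistent tree identification [11]. Arguments based on uniformly accurate estimates cannot go below $n^{-1/2}$. For finite alphabets, conditional independence testing does better [3], and such tests are studied in [4, 18]. For smooth densities, minimax rates under total variation separation are given in [17] for testing and in [8] for poly-forests, with conditions on triples of variables.

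In this paper we constrain only the bivariate marginals, as in [15], and we allow them to vanish. For a sufficiently large Hölder radius and $3\le d\le\exp(n^{1/201})$, we show that the critical gap satisfies

$$\Delta^*(n,d)\asymp n^{-34/55}(\log d)^{1/5}. \tag{1.2}$$

We know of no earlier matching bounds for this problem. The exponent lies strictly between $1/2$ and the exponent $4/5$ for bivariate independence testing in squared $L_2$ distance [1].

The exponent has the following origin. Where the density is small, two variables can share many narrow blocks. Their common dependence on a third variable then acts as noise, hiding which of the two is its neighbor. Smoothness limits the number of blocks, and our test uses this limit to locate the noise and discount it.

Section 2 states the three-variable problem, the test and the main results. Section 3 contains the proofs. Section 4 derives (1.2), and Section 5 discusses what remains open.

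## 2 Test and Main Results

Let $(X,Y,Z)$ have density $p$ on $[0,1]^3$. Marginal and conditional densities are identified by their arguments.

**Assumption 2.1 (Density assumption).** Each bivariate marginal has an $L$-Lipschitz gradient on $[0,1]^2$.

**Assumption 2.2 (Boundary assumption).** Each bivariate marginal has zero normal derivative on the boundary of $[0,1]^2$.

Up to the value of $L$, both follow from the assumptions of [15]. Among densities satisfying them, define

$$\mathcal H_0=\{X\perp Z\mid Y\},\qquad \mathcal H_1(\Delta)=\{Y\perp Z\mid X,\ \ I(X;Z)-I(Y;Z)\ge\Delta\}.$$

Fix a confidence parameter $1\le\ell\le2n^{1/200}$ and put

$$\Delta_n(\ell)=n^{-34/55}\ell^{1/5}.$$

The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $L$.

**Parameters.** Write $a=n^{1/55}$. We run one test for each $\Lambda\in\{1,2,4,\dots,\Lambda_*\}$, where $\Lambda_*\asymp\log^{10}n$, and reject $\mathcal H_0$ if any of them rejects. The values $\Lambda>1$ serve only to avoid losing a logarithm. Given $\Lambda$, set $s=\ell\sqrt\Lambda$ and choose powers of two

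$$\eta\asymp a^{-20.6},\qquad h\asymp a^{-17}(s/\Lambda)^{1/10},\qquad b\asymp a^{-15},\qquad \sqrt t\asymp a^{-13.5}.$$

These are the mesh sizes of four nested grids. Put

$$\epsilon=h^2,\qquad\tau=b^2,\qquad\theta=\epsilon^2/\tau,\qquad\lambda=s/(n\theta).$$

The test uses $Y$ only through the midpoint $[Y]$ of its $\eta$-interval. We may therefore regard the data as drawn from the density $q$ obtained by averaging $p$ in $y$ over these intervals. From $7n$ observations we form six independent samples $\mathcal D_1,\dots,\mathcal D_6$ of Poisson$(n)$ size, which is possible except with probability $e^{-cn}$. Empirical averages are always normalized by $n$.

**Step 1: pilot estimates.** From $\mathcal D_1$, let $\pi(x)$ and $\pi(y)$ be $\epsilon$ plus the marginal histograms of mesh $h$. For a large constant $K$, call $x$ or $y$ *retained* if its value of $\pi$ is at least $K\epsilon$. Let $\mathcal R$ be the set where both are retained. Also from $\mathcal D_1$, let $\check q(x,z)$ and $\check q(y,z)$ be the histograms of mesh $\sqrt t$, set to zero where they are below $Kt$.

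**Step 2: weights.** Let $\bar q(x,z)$ be $\tau$ plus the histogram of mesh $b$ from $\mathcal D_3$. With $J_h(y)$ the $h$-interval containing $y$, define

$$\widehat m(y,z)=\min\Big\{t,\ \frac1{nh}\sum_{i\in\mathcal D_2:\,Y_i\in J_h(y)}\frac{\bar q(X_i,z)}{\pi(X_i)}\Big\},$$

$$W(x,y,z)=\mathbf 1_{\mathcal R}\left[\frac{\check q(x,z)+\tau}{\pi(x)}+\Lambda\,\frac{\check q(y,z)+\widehat m(y,z)+\tau}{\pi(y)}\right]^{-1}.$$

**Step 3: a witness function.** From $\mathcal D_4$, let $\widehat q(x)$ and $\widehat q(y)$ be the histograms of mesh $\eta$. From $\mathcal D_5$, let $\widehat q(x,z)$ and $\widehat q(y,z)$ be the orthogonal projection estimators onto the spans of $\{1,x,z\}$ and $\{1,[y],z\}$ on each $h$-square. Set

$$\psi(x,y,z)=\frac{W(x,y,z)}{\pi(x)\pi(y)}\big[\widehat q(x,z)\widehat q(y)-\widehat q(y,z)\widehat q(x)\big].$$

**Step 4: the decision.** Within each $\eta$-interval of $Y$, split the observations of $\mathcal D_6$ into disjoint pairs in order of arrival. For a pair $(X,Y,Z),(X',Y',Z')$, let $G=\psi(X,Y,Z)-\psi(X,Y,Z')$. Reject if

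$$T:=\sum_{\text{pairs}}(\lambda G-\lambda^2G^2)\ge2s.$$

**Remark 2.1.** A bivariate histogram resolves density values only down to about $n^{-1/2}$. The estimate $\widehat m$ pools the values of $X$ that occur together with $y$, and reaches the lower level $\tau\asymp n^{-6/11}$. This step is what allows the test to match the lower bound.

**Theorem 2.1 (Lower bound).** *There are absolute constants $L_0,N_0,c>0$ such that, for $L\ge L_0$, $n\ge N_0$ and $1\le\ell\le2n^{1/200}$, every test based on $n$ observations errs with probability at least $e^{-\ell}/8$ at some density in $\mathcal H_0\cup\mathcal H_1(c\Delta_n(\ell))$.*

**Theorem 2.2 (Exponential inequality).** *For every $L$ there are $C,N_0$ such that, for $n\ge N_0$ and $1\le\ell\le2n^{1/200}$, the test above, based on $7n$ observations, errs with probability at most $Ce^{-\ell}$ at every density in $\mathcal H_0\cup\mathcal H_1(C\Delta_n(\ell))$.*

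Within this range, the optimal error exponent at gap $\Delta$ is therefore of order $n^{34/11}\Delta^5$.

**Remark 2.2.** Several ingredients come from earlier work. Random sign perturbations are Ingster's method [13]. Hiding light cells among heavy ones, and reweighting by a pilot sample, come from discrete closeness testing [2, 6]. Exchanging observations within bins of the conditioning variable appears in [14, 18]. A witness learned on a separate sample is used in [9], and [7, 9] obtain a better dependence on the confidence level than majority voting does. The new ingredients are the block construction, the pooled estimate $\widehat m$, and the proof that they meet.

## 3 Theoretical Analysis

We first construct the example. We then prove Theorem 2.2 by bounding a variance term and a signal term. Throughout, $n$ is large.

### 3.1 Analyzing the Lower Bound

Fix $C^\infty$ functions $\varphi,\zeta$ with compact support in $(0,1)$. Here $\varphi$ is a probability density equal to $1$ on $[1/4,3/4]$, while $\zeta\not\equiv0$, $|\zeta|\le1$ and $\int\zeta=0$. For an interval $B$, let $\varphi_B$ be the density $\varphi$ rescaled to $B$. For a small constant $c_0$, put

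$$k_1=\lceil n^{2/11}\rceil,\qquad k_2=\lceil n^{3/11}\rceil,\qquad h_0^2=c_0\Delta_n(\ell),\qquad\gamma=(k_2h_0)^2=o(1).$$

The first two choices solve

$$k_1^4k_2\asymp n\asymp k_1k_2^3. \tag{3.1}$$

Partition $[0,1/2]$ into $k_1$ equal *blocks* $B$, and also into $k_2$ equal intervals $J$. The function $\varphi_B\varphi_J$ is constant on the central part of the cell $B\times J$. Place there $N\asymp(k_1k_2h_0^2)^{-1}$ disjoint squares of side $h_0$. For $\sigma\in\{\pm1\}^N$, let $U_\sigma$ equal $\sigma_i\,\zeta\otimes\zeta$, with its arguments rescaled, on the $i$th square, and zero elsewhere. With $\nu_{BJ}=\varphi_B(x)\varphi_B(y)\varphi_J(z)$,

$$\int U_\sigma(y,z)U_{\sigma'}(y,z)\,\nu_{BJ}=\frac\alpha N\sum_i\sigma_i\sigma_i',\qquad\alpha\asymp1.$$

Independently for each cell, toss a fair coin and draw uniform signs. According to the coin, set $w_{BJ}=1$ (a *heavy* cell) or $w_{BJ}=\gamma(1+U_\sigma(y,z))$ (a *light* cell). Define

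$$\mu=\varphi_{[1/2,1]}^{\otimes3}+\frac1{2n}\sum_{B,J}w_{BJ}\,\nu_{BJ},\qquad p=\mu/|\mu|,$$

where the total mass $|\mu|$ lies in $[1,2]$. Count $[1/2,1]$ as one more block. Given $(Y,Z)$, the variable $X$ has density $\varphi_B$, where $B$ is the block of $Y$. So $p$ is Markov to the path $X-Y-Z$. Exchanging $x$ and $y$ gives a second prior, on densities Markov to $Y-X-Z$.

#### 3.1.1 Smoothness

The perturbations integrate out of the $(x,y)$ and $(x,z)$ marginals. The small blocks contribute $O(k_1^4k_2/n)$ to the second derivatives of the $(x,y)$ marginal. In the other two marginals, an unperturbed cell contributes $O(k_1k_2^3/n)$. A perturbation contributes $O(\gamma k_1k_2/(nh_0^2))=O(k_1k_2^3/n)$.

Different cells have disjoint supports, so (3.1) bounds all these derivatives by an absolute constant. The marginals vanish near the boundary. Both assumptions therefore hold for $L\ge L_0$.

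#### 3.1.2 The gap

Except with probability $e^{-k_1k_2/8}$, at least a quarter of the cells are light. Since $(1+U)\log(1+U)\ge U+U^2/4$ for $|U|\le1$, we then have

$$I(Y;Z)-I(X;Z)=I(Y;Z\mid X)=\frac{\gamma}{2n|\mu|}\sum_{\text{light}}\int(1+U_\sigma)\log(1+U_\sigma)\,\nu_{BJ}\gtrsim\frac{\gamma k_1k_2}n\asymp h_0^2.$$

Let $\mathsf B$ be the common block of $X$ and $Y$. Then $I(X;Y)-I(X;Z)=H(\mathsf B\mid Z)$. This entropy is at least the Bayes error for guessing $\mathsf B$ from $Z$, which is at least $(k_1-1)k_2\gamma/(4n)\gtrsim h_0^2$. Thus (1.1) holds with $\Delta=ch_0^2$.

#### 3.1.3 The divergence

Observe a Poisson process of intensity $2n\mu$. Under either prior, its restrictions to the boxes $B\times B\times J$ are independent. The remaining part has the same law under both priors.

In one box, take as reference the process of intensity $\nu=\nu_{BJ}$, and let $\mathcal L_w$ be the likelihood ratio for intensity $w\nu$. Under the reference law,

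$$\mathbb E\,\mathcal L_w\mathcal L_{w'}=\exp\int(w-1)(w'-1)\,\nu .$$

The two mixtures have likelihood ratios $(1+\bar{\mathcal L})/2$ and $(1+\bar{\mathcal L}')/2$, where the bars denote averages over the signs of a light cell. Also $\int U_\sigma(y,z)U_{\sigma'}(x,z)\,\nu=0$. The $\chi^2$ divergence between the mixtures is hence at most

$$\tfrac12\mathbb E(\bar{\mathcal L}-\bar{\mathcal L}')^2=e^{(1-\gamma)^2}\big[\cosh^N(\alpha\gamma^2/N)-1\big]\lesssim\gamma^4/N.$$

Summing over boxes, the Kullback-Leibler divergence is at most a constant times

$$k_1k_2\gamma^4/N\asymp k_1^2k_2^{10}h_0^{10}\asymp n^{34/11}h_0^{10}=c_0^5\ell .$$

Choose $c_0$ so that the divergence is at most $\ell$. By the Bretagnolle-Huber inequality [20], the average of the two error probabilities of any test is at least $\frac14e^{-\mathrm{KL}}\ge\frac14e^{-\ell}$.

The process supplies $n$ independent draws from $p$, except with probability $e^{-cn}$. Now condition both priors on having at least a quarter of the cells light. Both exceptional probabilities are $o(e^{-\ell})$, so the Bayes error with $n$ observations is at least $e^{-\ell}/8$. This proves Theorem 2.1. $\square$

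### 3.2 Preliminary Bounds

We turn to Theorem 2.2. The parameters satisfy

$$a^{-34.05}\le\epsilon\le a^{-33.9},\qquad a^{-38.1}\le\theta\le a^{-37.8},\qquad\lambda\le a^{-16},\qquad s\le a^{0.3},$$

together with the two relations that determine the rate:

$$nb\,\tau^{4/3}\asymp1,\qquad\lambda/(n\epsilon)\asymp\Lambda\theta. \tag{3.2}$$

Let $u=a^{1/3}$. An event holds *with high probability* (w.h.p.) if it fails with probability at most $n^Ce^{-u}$, which is less than $e^{-s}$. We condition on earlier samples as we proceed.

Let $\Sigma$ be a sum of independent terms bounded by $B$, or the sum over a Poisson process of a function bounded by $B$. Bernstein's inequality gives, w.h.p.,

$$|\Sigma-\mathbb E\Sigma|\lesssim\sqrt{u\operatorname{Var}\Sigma}+uB,\qquad\text{and}\qquad\Sigma\lesssim\mathbb E\Sigma+uB\ \text{ if the terms are nonnegative}. \tag{3.3}$$

**Lemma 3.1.** *For marginals of dimension one or two, $\sqrt p$ is $C$-Lipschitz and $|\sqrt q-\sqrt p|\lesssim\eta$. Hence $q(w)\le2q(w')+Cr^2$ whenever $|w-w'|\le r$ and $r\ge\eta$. Moreover,*

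$$q(x,y)\lesssim\min\{q(x),q(y)\}^{2/3}, \tag{3.4}$$

*and likewise for the other two pairs.*

*Proof.* The first claim is Glaeser's inequality [10]. Let $\phi$ be a bivariate marginal with one argument fixed. Since $\phi'(0)=\phi'(1)=0$, the point $x-\phi'(x)/L$ lies in $[0,1]$. Taylor's bound at that point gives $0\le\phi(x)-\phi'(x)^2/(2L)$. The univariate case follows from $\sqrt{p(x)}=\|\sqrt{p(x,\cdot)}\|_2$, and the claims for $q$ follow by averaging.

In particular the marginals are bounded, and $p(x,\cdot)\ge p(x,y)/4$ on an interval of length $c\sqrt{p(x,y)}$. Thus $p(x)\gtrsim p(x,y)^{3/2}$. Symmetry and Jensen's inequality give (3.4). $\square$

Since $u/(nh)=o(\epsilon)$ and $u/(nt)=o(t)$, Lemma 3.1 and (3.3) show that w.h.p.

$$\pi\asymp q+\epsilon,\qquad\check q\lesssim q\lesssim\check q+t,$$

provided $K$ is large. At retained points, $\pi\asymp q$ and $q\ge cK\epsilon\ge\epsilon$, with $c$ independent of $K$. Fix such a sample $\mathcal D_1$. Write

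$$f=q(z\mid x),\qquad g=q(z\mid y),\qquad v=\frac1{\pi(x)}+\frac1{\pi(y)},\qquad\langle\phi\rangle=\int\phi\;q(x,y)\,dx\,dy\,dz.$$

The definition of $W$ gives

$$Wv\lesssim1/\tau,\qquad W(f+g)\lesssim t/\tau\asymp a^3,\qquad\langle v\rangle=\langle fv\rangle=\langle gv\rangle\lesssim1. \tag{3.5}$$

The behavior of the test is governed by the signal and variance terms

$$S=\langle W(f-g)^2\rangle,\qquad V=\langle W^2(f+g)^2v\rangle.$$

### 3.3 Analyzing the Variance Term

**Lemma 3.2.** *With high probability, $V\lesssim\Lambda^{-1}+a^{33}S$.*

*Proof.* Use $(f+g)^2\le2(f-g)^2+8g^2$. By (3.5), the first part contributes $O(S/\tau)$. It remains to integrate

$$\mathcal N(y,z)=\int W^2g^2v\;q(x,y)\,dx$$

over retained $y$ and all $z$. Put

$$Q=q(y,z),\qquad\rho=\rho(y)=\int\frac{q(x\mid y)}{\pi(x)}\,dx,\qquad t_y=\tau+\tau^2\rho .$$

Then $\int q(y)\rho\,dy\lesssim1$, and consequently

$$\int\tau^{-2}\min\{Q,t_y\}^2\,dy\,dz\le\int(2+2Q\rho)\,dy\,dz\lesssim1. \tag{3.6}$$

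The definition of $W$ gives two bounds:

$$\mathcal N\lesssim Q^2/(\Lambda\tau^2)\quad\text{always}, \tag{3.7}$$

$$\mathcal N\lesssim(1+q(y)\rho)/\Lambda\quad\text{if }\check q(y,z)+\widehat m(y,z)\gtrsim Q. \tag{3.8}$$

Points covered by (3.8) contribute $O(1/\Lambda)$ in total. They include all points with $Q\ge Ct$. Points with $Q\le t_y$ contribute $O(1/\Lambda)$ by (3.6) and (3.7).

Suppose now that $t_y<Q<Ct$. The set $A=\{x:\pi(x)\ge1/(4\rho)\}$ has $q(A\mid y)\ge3/4$ by Markov's inequality. On $A$ we have $\pi(x)\gtrsim\tau^2/t\asymp a^{-33}$, so its points are retained. Split it into

$$A_-=\{x\in A:\ f+\tau/q(x)\le g/2\},\qquad A_+=A\setminus A_-.$$

*Case 1: $q(A_-\mid y)\ge1/4$.* By (3.8) we may assume $\check q+\widehat m\le Q$. On $A_-$ we then have $1/W\lesssim\Lambda g$ and $|f-g|\ge g/2$. Hence

$$\int W(f-g)^2q(x,y)\,dx\gtrsim Q/\Lambda.$$

By (3.7), these points contribute at most $C(t/\tau^2)S\asymp a^{33}S$.

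*Case 2: $q(A_+\mid y)\ge1/2$.* For each $b$-interval $J$ meeting $A_+$, let $\pi_J=\sup_{J\cap A_+}\pi$, so that $\pi_J\ge1/(4\rho)$. Let $n_J$ count the observations of $\mathcal D_2$ with $X_i\in J\cap A_+$ and $Y_i\in J_h(y)$, and let $n_+=\sum_Jn_J$.

Lemma 3.1 gives $\mathbb En_+\ge nh(q(y)/4-C\epsilon)\gtrsim nh\,q(y)$ for $K$ large. Using (3.3) and (3.4), w.h.p.

$$n_+\gtrsim nh\,q(y),\qquad n_J\lesssim nhb\,\pi_J^{2/3}+u\quad\text{for all }J. \tag{3.9}$$

By Fubini's theorem and Markov's inequality, w.h.p. the points $(y,z)$ where (3.9) fails have area at most $1/n$. By (3.7) they contribute $O(a^6/(n\Lambda))$. Fix such a sample $\mathcal D_2$ and discard these points.

Let $\bar q_J$ be the value of $\bar q(\cdot,z)$ on $J$, and let $m_J$ be its mean. For $x\in J$ we have $m_J\asymp q(x,z)+\tau$, so $m_J\gtrsim g\pi_J$. Therefore

$$\widehat m\ge\min\{t,\,cQ\Gamma\},\qquad\text{where}\quad\Gamma=\sum_J\frac{n_J}{n_+}\,\frac{\bar q_J}{m_J}.$$

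Here $\mathbb E\Gamma=1$. Since $\operatorname{Var}\bar q_J\le m_J/(n\tau)$, (3.9) gives

$$\operatorname{Var}\Gamma\le\max_J\frac{n_J}{n_+\,n\tau\,m_J}\lesssim\frac1Q\Big(\frac{\rho^{1/3}}{nb}+\frac{u\rho}{n^2h\tau}\Big)\lesssim\frac{\tau^{4/3}\rho^{1/3}+\tau^2\rho}{Q}\lesssim\frac{t_y}Q.$$

The third step uses (3.2) and $u/(n^2h\tau)\le a^{-62}$. The last uses $\tau^{2/3}(\tau^2\rho)^{1/3}\le t_y$.

The variable $\Gamma$ is a constant plus a nonnegative combination of independent Poisson variables. Its lower tail is thus sub-Gaussian with variance factor $\operatorname{Var}\Gamma$, and

$$\mathbb P(\Gamma\le1/2)\le e^{-cQ/t_y}.$$

Where $\Gamma>1/2$, (3.8) applies. The other points of Case 2 contribute at most $C\Xi/\Lambda$, where $\Xi=\int\tau^{-2}Q^2\mathbf 1\{\Gamma\le1/2\}$. Since $Q^2e^{-cQ/t_y}\lesssim\min\{Q,t_y\}^2$, (3.6) gives $\mathbb E\Xi\lesssim1$. The contributions to $\Xi$ from different $b$-intervals of $z$ are independent, and each is $O(ba^6)=O(a^{-9})$. By (3.3), $\Xi\lesssim1$ w.h.p. $\square$

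### 3.4 Analyzing the Signal Term

**Lemma 3.3.** *For every $K_1$ there is $C_1$ such that, if $p\in\mathcal H_1(C_1\Delta_n(\ell))$, then $S\ge K_1\theta$ w.h.p. for some nonrandom $\Lambda\le\Lambda_*$.*

*Proof.* Under $\mathcal H_1$,

$$q(x,y,z)=q(x,y)f,\qquad\int f\,q(x\mid y)\,dx=g.$$

For every power of two $\Lambda\ge1$, define

$$E_\Lambda=\{g>0,\ f+g\ge\Lambda g\},\qquad D_\Lambda=\Big\langle\frac{(f-g)^2}{f+g}\mathbf 1_{E_\Lambda}\Big\rangle.$$

Markov's inequality gives

$$\int\mathbf 1_{E_\Lambda}\,q(x\mid y)\,dx\le2/\Lambda. \tag{3.10}$$

*Choosing $\Lambda$.* Binning $Y$ can only decrease $I(Y;Z)$. We also have the elementary bound

$$f\log\frac fg-f+g\lesssim\frac{(f-g)^2}{f+g}\Big(1+\log\frac{f+g}g\Big).$$

Hence

$$C_1\Delta_n(\ell)\le\langle f\log(f/g)-f+g\rangle\lesssim\sum_{j\ge0}D_{2^j}.$$

By (3.4), $\langle(f+g)^2\rangle\lesssim1$. Cauchy-Schwarz and (3.10) then give $D_\Lambda\lesssim\Lambda^{-1/2}$, so the terms with $\Lambda>n^2$ sum to $O(1/n)$. As $D_\Lambda$ is nonincreasing, the terms with $\Lambda_*<\Lambda\le n^2$ sum to $O(D_{\Lambda_*}\log n)$.

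The test with index $\Lambda$ has $\epsilon\asymp\Delta_n(\ell)\Lambda^{-1/10}$. If $D_\Lambda\le K_2\epsilon$ for every $\Lambda\le\Lambda_*$, with $K_2\ge1$, the whole sum is therefore $O(K_2\Delta_n(\ell))$. So for any $K_2$, taking $C_1$ large ensures that $D_\Lambda>K_2\epsilon$ for some $\Lambda\le\Lambda_*$. Fix this $\Lambda$.

*Bounding the pooled estimate.* Let $m'=\widehat m\,\mathbf 1\{q(y,z)\le\tau\}$. We claim that $\int m'\lesssim\tau$ w.h.p. By Lemma 3.1,

$$\mathbb E\Big[\int m'\,\Big|\,\mathcal D_2\Big]\lesssim\frac1n\sum_{i\in\mathcal D_2}\phi(X_i,Y_i),\qquad\phi(x,y)=\frac\tau{\pi(x)}+\int f\,\mathbf 1\{q(y,z)\le C\tau\}\,dz.$$

Since $\int f\,q(x,y)\,dx=q(y,z)$, the right side has mean $O(\tau)$. Also $\phi\le a^5$, so by (3.3) the right side is $O(\tau)$ w.h.p. Given $\mathcal D_2$, the $b$-intervals of $z$ contribute independent amounts to $\int m'$, each at most $bt=o(\tau/u)$. A second use of (3.3) proves the claim.

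*Comparing $S$ with $D_\Lambda$.* The complement of $\mathcal R$ has probability $O(\epsilon)$, so it contributes $O(\epsilon)$ to $D_\Lambda$. We have $\widehat m\le(t/\tau)q(y,z)+m'$. Hence, on $\mathcal R\cap E_\Lambda$,

$$1/W\lesssim a^3(f+g)+r,\qquad r=\frac\tau{\pi(x)}+\Lambda\,\frac{m'+\tau}{\pi(y)}.$$

By (3.10) and the claim, $\langle r\mathbf 1_{E_\Lambda}\rangle\lesssim\tau$. Points with $f+g\le(\epsilon/\tau)r$ thus contribute $O(\epsilon)$ to $D_\Lambda$. At the remaining points $1/W\lesssim(\tau/\epsilon)(f+g)$, because $a^3\le\tau/\epsilon$. Therefore

$$K_2\epsilon<D_\Lambda\lesssim\epsilon+(\tau/\epsilon)S.$$

Taking $K_2$ large proves the lemma. $\square$

### 3.5 Analyzing the Test

On $\mathcal R$, define

$$\xi_1=\frac{\widehat q(x)}{q(x)}-1,\qquad e_1=\frac{\widehat q(x,z)-q(x,z)}{q(x)},$$

and define $\xi_2,e_2$ with $y$ in place of $x$. With $W'=Wq(x)q(y)/(\pi(x)\pi(y))\asymp W$,

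$$\psi=W'\big[(f-g)+f\xi_2-g\xi_1+(1+\xi_2)e_1-(1+\xi_1)e_2\big]. \tag{3.11}$$

The bivariate projection kernels are bounded by $C/\epsilon$ and reproduce affine functions, with $y$ replaced by $[y]$. Taylor's theorem and Lemma 3.1 give

$$|\mathbb Ee_k|\lesssim\epsilon v,\qquad\operatorname{Var}e_k\lesssim\frac{(f+g+\epsilon v)v}{n\epsilon},\qquad(\mathbb E\xi_k)^2\lesssim\eta^2v. \tag{3.12}$$

Put $\kappa=u/(n\epsilon)$, so that $\epsilon\le\kappa\le a^{9.4}\tau$, and note that $u/(n\eta)=o(\epsilon)$. Apply (3.3) to every coefficient of the four estimators. It shows that w.h.p., uniformly,

$$\xi_k^2\lesssim\epsilon v\lesssim1,\qquad(\widehat q-\mathbb E\widehat q)^2\lesssim\kappa(q+\kappa)\ \text{ for the bivariate estimators}. \tag{3.13}$$

It follows that $\|\psi\|_\infty\lesssim a^{10}$, and hence $|\lambda G|\le1/2$.

For each of the four estimators, the projection of a function $\phi$ is bounded on a cell by $C$ times the cell average of $|\phi|$. Also, $q+\epsilon$ varies by at most a constant factor on a cell. So (3.3) gives, for any fixed $\phi$, w.h.p.

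$$\Big|\int\phi\,(\widehat q-\mathbb E\widehat q)\Big|\lesssim\Big(\frac un\int\phi^2(q+\epsilon)\Big)^{1/2}+\frac un\|\phi\|_\infty. \tag{3.14}$$

Finally, condition on the counts of $\mathcal D_6$ in the $\eta$-intervals. Write the number of pairs in the interval of $y$ as $n\eta\,q(y)\,\omega(y)$. With high probability $1/4\le\omega\le1$ at all retained $y$. Given these counts and $\psi$, the variables $G$ are independent, and

$$\sum\mathbb EG=n\int\omega\psi\,\delta,\qquad\delta=q(x,y,z)-q(x,y)g. \tag{3.15}$$

#### 3.5.1 The error under $\mathcal H_0$

Let $y$ be retained. Under $\mathcal H_0$, $\delta/q(y)$ is the covariance of $p(x\mid Y)$ and $p(z\mid Y)$, given that $Y$ lies in the $\eta$-interval of $y$. For $y'$ in this interval, Lemma 3.1 gives

$$|p(z\mid y')-g|\lesssim\eta(1+g)/\sqrt{q(y)},$$

and similarly for $x$. Hence $|\delta|\lesssim\eta^2(1+q(x\mid y))(1+g)$. Using (3.4), we obtain

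$$\int_{\mathcal R}|\delta|\lesssim\eta^2,\qquad\sup_{\mathcal R}|\delta|\lesssim\eta^2\epsilon^{-2/3}\le a^{-18}.$$

Condition on $\mathcal D_4$. The mean of $\psi$ over $\mathcal D_5$ is $O(a^3)$ pointwise, so the mean of $\int\omega\psi\delta$ is $O(a^3\eta^2)=o(\theta)$. Its fluctuation consists of two terms of the form (3.14). The first has

$$\phi(x,z)=q(x)^{-1}\int\omega W'(1+\xi_2)\,\delta\,dy,$$

and the second is analogous. For both, (3.5) gives $\|\phi\|_\infty\lesssim a^{-18}/\tau\asymp a^{12}$ and $\int|\phi|(q+\epsilon)\lesssim a^3\eta^2\le\theta$. Since $ua^{12}/n=o(\theta)$, both terms are $o(\theta)$.

Thus w.h.p. $\lambda\sum\mathbb EG\le\lambda n\theta=s$. The inequality $e^{w-w^2}\le1+w$ for $|w|\le1/2$ gives $\mathbb Ee^T\le e^s$. Including the exceptional events, the rejection probability is at most $2e^{-s}$. Summing over $\Lambda$ gives $\sum_\Lambda2e^{-\ell\sqrt\Lambda}\le Ce^{-\ell}$.

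#### 3.5.2 The error under $\mathcal H_1$

Take $\Lambda$ from Lemma 3.3. In this case

$$\sum\mathbb EG=n\langle\omega\psi(f-g)\rangle,\qquad\sum\mathbb EG^2\le2n\langle\psi^2(f+g)\rangle.$$

*First moment.* The term $f-g$ in (3.11) contributes at least $cS$. Split each $e_k$, and each $\xi_k$ in $f\xi_2-g\xi_1$, into its mean and a centered part. By (3.5) and (3.12),

$$\langle W(\mathbb Ee_k)^2\rangle\lesssim\epsilon^2/\tau=\theta,\qquad\langle W(f+g)^2(\mathbb E\xi_k)^2\rangle\lesssim a^3\eta^2\le\theta.$$

By Cauchy-Schwarz, the means contribute $O(\sqrt{S\theta})$.

The four centered parts have the form (3.14). For $\xi_2$, and for $e_1$ conditionally on $\mathcal D_4$, the functions are

$$\phi(y)=\int\omega W'(f-g)\,f\,q(x\mid y)\,dx\,dz,\qquad\phi(x,z)=\int\omega W'(1+\xi_2)(f-g)\,q(y\mid x)\,dy.$$

The other two are symmetric. In each case $\|\phi\|_\infty\lesssim a^3$, and Jensen's inequality gives

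$$\int\phi^2(q+\epsilon)\lesssim\langle W^2(f-g)^2(f+g+\epsilon v)\rangle\lesssim a^3S.$$

Since $ua^3/n\le\theta$, these parts contribute $O(\sqrt{S\theta}+\theta)$. Therefore, w.h.p.,

$$\langle\omega\psi(f-g)\rangle\ge cS-C\theta. \tag{3.16}$$

*Second moment.* By (3.5) and (3.11)–(3.13),

$$\langle\psi^2(f+g)\rangle\lesssim a^3S+a^6\epsilon+a^3\theta+R_1+R_2,\qquad R_k=\langle W^2(f+g)(e_k-\mathbb Ee_k)^2\rangle.$$

By (3.12), $\mathbb ER_k\lesssim(V+\epsilon^2/\tau^2)/(n\epsilon)$. Moreover, $R_k$ is a sum over $h$-squares of independent terms $\int\phi\,(\widehat q-\mathbb E\widehat q)^2$, with $0\le\phi\lesssim a^3/(\check q+\tau)$. On the event (3.13), each term is at most

$$C\epsilon a^3\kappa(a^3+\kappa/\tau)\le a^{13}/n.$$

Truncating the terms at this level and applying (3.3) gives $R_k\lesssim\mathbb ER_k+\theta$ w.h.p. Now use Lemma 3.2, the bound $\epsilon^2/\tau^2\le1/\Lambda$, and the second relation in (3.2):

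$$\lambda\langle\psi^2(f+g)\rangle\lesssim\theta+(\lambda a^3+\Lambda a^{33}\theta)S=\theta+o(1)S. \tag{3.17}$$

For $|w|\le1/2$ we have $e^{-w+w^2}\le1-w+3w^2$. Thus (3.16) and (3.17) give

$$\mathbb Ee^{-T}\le\exp\{-\lambda n(cS-C\theta)\}\le\exp\{-s(cK_1-C)\}\le e^{-3s}$$

when $K_1$ is large. Including the exceptional events, $\mathbb P(T<2s)\le2e^{-s}\le2e^{-\ell}$. This proves Theorem 2.2. $\square$

## 4 Application to Forest Recovery

Let $\mathcal P_d(\Delta)$ be the set of pairs $(p,F)$ such that $p$ is Markov to the forest $F$ on $d$ nodes, satisfies Assumptions 2.1 and 2.2, and has gap at least $\Delta$. The minimax probability of error from $n$ observations is

$$\mathcal E(n,d,\Delta)=\inf_{\widehat F}\ \sup_{(p,F)\in\mathcal P_d(\Delta)}\mathbb P(\widehat F\ne F).$$

**Theorem 4.1 (Graph Recovery).** *Let $L$ exceed a sufficiently large absolute constant. There are $c,C,N_0$ such that, for $n\ge N_0$, $d\ge3$ and $1\le\ell\le n^{1/200}$,*

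$$\mathcal E\big(n,d,c\Delta_n(\ell)\big)\ge1-\big(1-e^{-\ell}/8\big)^{\lfloor d/3\rfloor},\qquad\mathcal E\big(n,d,C\Delta_n(\ell)\big)\le Cd^3e^{-\ell}.$$

*The upper bound holds for every $L$ and is attained in time polynomial in $n$ and $d$.*

*Proof.* For the lower bound, take $\lfloor d/3\rfloor$ independent triples. Draw the density of each from the equal mixture of the two conditioned priors of Section 3.1. Let any remaining variables be independent with density $\varphi$. Marginals across triples are products of functions with bounded $C^2$ norm that vanish near the boundary, so the assumptions hold. The posterior factorizes over triples, and each triple has Bayes error at least $e^{-\ell}/8$. The first inequality follows.

For the upper bound we use the PC-tree rule of [21, 8]. Adjoin an independent uniform variable $X_0$, and use Theorem 2.2 with $\lfloor n/7\rfloor$ in place of $n$. Declare $\{j,k\}$ an edge if, for every $i\in\{0,\dots,d\}\setminus\{j,k\}$, the test rejects for at least one of the triples $(X_j,X_i,X_k)$ and $(X_k,X_i,X_j)$.

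If $\{j,k\}$ is not an edge, both triples lie in $\mathcal H_0$ for some $i$. Indeed, take an interior vertex of the path from $j$ to $k$, or $i=0$ if there is no path.

If $\{j,k\}$ is an edge, one of the two triples lies in $\mathcal H_1(\Delta)$ for every $i$. When $i$ is outside the component of the edge, this follows from the first condition in (1.1). Otherwise it follows from the second condition and the data processing inequality. A union bound over the tests completes the proof. $\square$

Define the critical gap by $\Delta^*(n,d)=\inf\{\Delta:\mathcal E(n,d,\Delta)\le1/100\}$.

**Corollary 4.1.** *For $L$ as in Theorem 4.1, large $n$, and $3\le d\le\exp(n^{1/201})$,*

$$\Delta^*(n,d)\asymp n^{-34/55}(\log d)^{1/5}.$$

*For every $d\ge3$ and $n\ge C\log d$, we also have $\Delta^*(n,d)\lesssim(\log d/n)^{34/55}$.*

*Proof.* For the first claim, take $\ell=\log d$ in the lower bound, which gives error at least $1-e^{-1/40}>1/100$. Take $\ell=C\log d$ in the upper bound. For the second claim, split the data into a number of batches of order $\log d$. Run each test on every batch with a large constant $\ell$, and take majority votes. $\square$

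## 5 Discussion and Conclusions

For Markov forests, the gap $\sqrt{\log d/n}$ obtained from [15] can be improved throughout the regime $\log d/n\to0$, with no lower bound on the densities. When $\log d\le n^{1/201}$ and the Hölder radius is large enough, Corollary 4.1 gives the exact order. The same constraint drives both bounds. By (3.4), two variables with a smooth joint density cannot determine each other too precisely. This limits the example to $n^{2/11}$ blocks, and it guarantees that the test has enough observations to pool.

The results have three limitations. The test uses the Markov property, whereas [15] also treats the best forest approximation to a general density. The example uses small density values, so its lower bound does not apply when a fixed positive lower bound on the densities is imposed. Finally, the theorems are asymptotic, and we have not optimized $N_0$ or the range of $\ell$. We leave open the exact threshold for larger $d$ and for other orders of smoothness.
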